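# The Cost of the Conjunctive Definition of Explicit Knowledge in Awareness-Based Indistinguishability Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kubono and Tojo's Awareness-Based Indistinguishability Logic (AIL) gives up the principle of Fagin and Halpern that implicit knowledge together with awareness yields explicit knowledge. We ask whether a completeness theorem is possible for those AIL models in which the principle does hold. Throughout, the set of atoms is countably infinite. With at least two agents, validity over the models satisfying the principle for all formulae is $\Pi^1_1$-complete, so it has no recursive axiomatization. The same holds for the models validating all substitution instances of AIL's atomic axiom. If the principle is required only for formulae of the Fagin–Halpern language, we obtain a sound and complete system and a decision procedure, but with at least two agents no procedure runs in elementary time. With one agent, the two requirements coincide, and the logic is axiomatizable and decidable.

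*Keywords*: Awareness logic, Explicit knowledge, Axiomatizability, Lower bounds.

## 1 Introduction

In the logic of Fagin and Halpern [5] (henceforth, FH logic), an agent knows $\varphi$ explicitly ($E\varphi$) exactly when she knows it implicitly ($I\varphi$) and is aware of it ($A\varphi$). Kubono and Tojo [12] argued that this conjunctive definition can ascribe too much. Their logic AIL adds a modality $[\approx]$ for worlds that agree on the atoms of which the agent is aware. Explicit knowledge is evaluated along the transitive closure of this relation combined with ordinary accessibility, whose modality is $[\circ^+]$. They embedded FH logic into AIL by a translation and presented a Hilbert system with a completeness theorem.

The two accounts differ on the *conjunctive principle*
$$I_i\varphi\wedge A_i\varphi\to E_i\varphi .$$
The models satisfying it are those in which the new explicit knowledge coincides with the old. They are also exactly the models satisfying either of two schemata that [12, Subsection 3.4] lists as basic properties of AIL (Lemma 1). One might expect to axiomatize them by adding the principle to the Hilbert system. We show that, with two agents and infinitely many atoms, no recursive set of axioms suffices. Table 1 shows where completeness is lost.

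| Principle required for | One agent | Two or more agents |
|---|---|---|
| no formulae | decidable in elementary time | decidable in elementary time |
| formulae of FH logic | axiomatizable, decidable | axiomatizable, decidable, **not elementary** |
| formulae that may also contain $[\approx]$ | axiomatizable, decidable | **$\Pi^1_1$-complete** |
| all formulae | axiomatizable, decidable | **$\Pi^1_1$-complete** |

*Table 1. Validity in the language of AIL with countably infinitely many atoms.*

We add no operator to the language and change no truth condition.

Section 2 gives an example, and Section 3 the definitions and basic properties. Section 4 proves non-axiomatizability. Section 5 proves the non-elementary lower bound, and Section 6 the completeness and decidability results. Section 7 discusses earlier work, and Section 8 lists open questions.

## 2 A Motivating Example

The following is the geometry example of [12], reduced to one student and the proposition she is asked about.

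**Example 1.** There are three worlds $w,v,u$, and $p$ is true at $w$ and $v$ only. Agent $b$ is aware of $p$ alone, and her accessibility classes are $\{w\}$ and $\{v,u\}$. The worlds $w$ and $v$ agree on $p$, so her explicit knowledge is evaluated over all three worlds. Hence $I_bp\wedge A_bp\wedge\neg E_bp$ holds at $w$.

This is the intended failure of the principle. The model also refutes
$$\neg I_i\varphi\wedge A_i\varphi\to E_i\neg I_i\varphi\ \ (\mathrm{Mix5A})\qquad\text{and}\qquad I_i\varphi\wedge A_i\varphi\to[\approx]_i\varphi,$$
which the arXiv version of [12] lists as valid. The first fails at $v$ for $\varphi=p$, and the second at $w$ for $\varphi=I_bp$.

Now suppose that the principle holds. If a statement in an agent's vocabulary is possible in one accessibility class, it is then possible in every class linked to that one by awareness-indistinguishability. Thus a short formula can cause arbitrarily long descriptions to be copied from one part of a model to another. With two agents who have different vocabularies, we will arrange the copying in a cycle that performs one step of a computation in each round.

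## 3 AIL and Conjunctive Models

### 3.1 Language

Fix a countably infinite set $\mathcal P$ of atoms and a finite non-empty set $\mathcal G$ of agents.

**Definition 1** ([12]). The formulae of $\mathcal L_{AIL}$ are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid A_i\varphi\mid I_i\varphi\mid E_i\varphi\mid[\approx]_i\varphi\mid[\circ^+]_i\varphi\qquad(p\in\mathcal P,\ i\in\mathcal G).$$
The language $\mathcal L_{FH}$ omits $[\approx]_i$ and $[\circ^+]_i$.

We write $At(\varphi)$ for the set of atoms in $\varphi$, and say that $\varphi$ is *over* $X$ if $At(\varphi)\subseteq X$. The *boxes* are $I_i$, $[\approx]_i$ and $[\circ^+]_i$. The duals of the first two are $\hat I_i$ and $\langle\approx\rangle_i$. We abbreviate
$$\Box_i=[\approx]_iI_i,\qquad\Diamond_i=\langle\approx\rangle_i\hat I_i .$$

A formula is *plain* if it is built from formulae $p$ and $A_ip$ by connectives and boxes. Its *depth* is the nesting depth of its boxes. Let $\mathcal L_I$ consist of the plain formulae whose only boxes are the $I_i$, and $\mathcal L_{I\approx}$ of the plain formulae without any $[\circ^+]_i$.

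### 3.2 Semantics

For constructions it is convenient to treat $\approx_i$ as primitive.

**Definition 2.** A *pre-model over* $Q\subseteq\mathcal P$ is a tuple $\langle W,\{\sim_i,\approx_i,\mathscr A_i\}_{i\in\mathcal G},V\rangle$, where:

- $W\neq\emptyset$, and $\sim_i$ and $\approx_i$ are equivalence relations on $W$;
- $V:Q\to2^W$, and $\mathscr A_i:W\to2^Q$ is constant on $\sim_i$-classes;
- if $w\approx_iv$, then $\mathscr A_i(w)=\mathscr A_i(v)$ and $w,v$ agree on the atoms in this set.

A *model* is a pre-model over $\mathcal P$ in which the last implication is an equivalence.

Models are exactly the epistemic models with awareness of [12]. We write $\simeq_i$ for $(\sim_i\circ\approx_i)^+$, the least equivalence relation containing $\sim_i$ and $\approx_i$.

**Definition 3.** Atoms and connectives are interpreted as usual. The boxes $I_i$, $[\approx]_i$ and $[\circ^+]_i$ quantify over the $\sim_i$-, $\approx_i$- and $\simeq_i$-class of the current world, respectively. Further,
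$$w\vDash A_i\varphi\ \text{ iff }\ At(\varphi)\subseteq\mathscr A_i(w),\qquad w\vDash E_i\varphi\ \text{ iff }\ w\vDash A_i\varphi\wedge[\circ^+]_i\varphi .$$
The relation $\vDash_{FH}$ on $\mathcal L_{FH}$ differs only in reading $E_i\varphi$ as $A_i\varphi\wedge I_i\varphi$.

**Definition 4.** Let $\mathrm{cp}_i(\varphi)$ be $I_i\varphi\wedge A_i\varphi\to E_i\varphi$. A pre-model over $Q$ is:

- *$\Sigma$-conjunctive* if it validates $\mathrm{cp}_i(\varphi)$ for all $i$ and all $\varphi\in\Sigma$ over $Q$;
- *conjunctive* if it is $\mathcal L_{AIL}$-conjunctive;
- *transparent* if it validates $A_i\varphi\wedge\varphi\to[\approx]_i\varphi$ for all $i$ and all $\varphi$ over $Q$.

The classes of transparent, conjunctive, $\mathcal L_{I\approx}$-conjunctive and $\mathcal L_I$-conjunctive *models* are $\mathsf{Tr}$, $\mathsf C$, $\mathsf C_{I\approx}$ and $\mathsf C_I$, respectively.

### 3.3 Hilbert Systems

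The system $\mathbf{AIL}$ of [12] consists of:

- the tautologies and Modus Ponens;
- K and necessitation for every box, and T and 5 for $I_i$ and $[\approx]_i$;
- axioms amounting to $A_i\varphi\leftrightarrow\bigwedge_{p\in At(\varphi)}A_ip$;
- $A_i\varphi\to I_iA_i\varphi$ and $\neg A_i\varphi\to I_i\neg A_i\varphi$;
- $A_ip\wedge p\to[\approx]_ip$, for atoms $p$ only;
- MIX: $[\circ^+]_i\varphi\to\varphi\wedge\Box_i[\circ^+]_i\varphi$;
- IND: $[\circ^+]_i(\varphi\to\Box_i\varphi)\to(\varphi\to[\circ^+]_i\varphi)$;
- $E_i\varphi\leftrightarrow A_i\varphi\wedge[\circ^+]_i\varphi$.

By expanding $A_i$ and $E_i$, outermost occurrences first, every formula is turned into a plain formula of polynomial size with the same atoms. The two are equivalent, both provably and in every pre-model.

**Definition 5.** The systems $\mathbf{CP}$, $\mathbf{CP}_{I\approx}$ and $\mathbf{CP}_I$ add to $\mathbf{AIL}$ the axioms $\mathrm{cp}_i(\varphi)$ for $\varphi$ in $\mathcal L_{AIL}$, $\mathcal L_{I\approx}$ and $\mathcal L_I$, respectively.

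The axioms of $\mathbf{AIL}$ are valid [12, Theorem 3], and its rules preserve validity in a model. So the three systems are sound for $\mathsf C$, $\mathsf C_{I\approx}$ and $\mathsf C_I$, respectively. Each proves
$$A_i\varphi\to[\approx]_iA_i\varphi.\tag{1}$$
Indeed, $A_ip$ yields $I_iA_ip\wedge A_iA_ip$, then $E_iA_ip$, and then $[\approx]_iA_ip$ by MIX and T.

### 3.4 Basic Properties

We first show that five schemata discussed in [12] define the same class.

**Lemma 1.** *If a pre-model validates all instances of one of the following schemata, it validates all instances of each.*

(a) $I_i\varphi\wedge A_i\varphi\to E_i\varphi$

(b) $I_i\varphi\wedge I_i(\varphi\to\psi)\to(A_i\psi\to E_i\psi)$

(c) $\neg I_i\varphi\wedge A_i\varphi\to E_i\neg I_i\varphi$

(d) $I_i\varphi\wedge A_i\varphi\to E_iI_i\varphi$

(e) $I_i\varphi\wedge A_i\varphi\to[\approx]_i\varphi$

*Proof.* Schema (a) gives (b) by K, and (b) with $\psi=\varphi$ gives (a). Applying (a) to $\neg I_i\varphi$ gives (c). Applying (c) to $\neg I_i\varphi$ gives (d), since $\neg I_i\neg I_i\varphi$ and $I_i\varphi$ are equivalent and have the same atoms. Schema (d) gives (e), since $E_iI_i\varphi$ implies $[\approx]_i\varphi$. Finally, (e) applied to $I_i\varphi$ shows that the set of worlds satisfying $I_i\varphi\wedge A_i\varphi$ is closed under $\approx_i$. It is also closed under $\sim_i$, hence under $\simeq_i$, which gives (a). ∎

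Transparency implies (e), so $\mathsf{Tr}\subseteq\mathsf C\subseteq\mathsf C_{I\approx}\subseteq\mathsf C_I$. The largest of these classes has the following meaning.

**Lemma 2.** *A model is in $\mathsf C_I$ iff $\vDash$ and $\vDash_{FH}$ agree on $\mathcal L_{FH}$ at all its worlds.*

*Proof.* For $\varphi\in\mathcal L_I$, the formula $\mathrm{cp}_i(\varphi)$ is in $\mathcal L_{FH}$ and is valid under $\vDash_{FH}$. This gives the direction from right to left. Conversely, fix a model in $\mathsf C_I$. By induction, each $\varphi\in\mathcal L_{FH}$ is equivalent in it, under both relations, to a single $\varphi'\in\mathcal L_I$ with the same atoms. For $E_i\psi$, take $\bigwedge_{p\in At(\psi)}A_ip\wedge I_i\psi'$. ∎

An *$X$-symmetry* of a pre-model is a permutation of its worlds preserving all relations in both directions, all awareness functions, and the truth of the atoms in $X$. It preserves every formula over $X$. Since every formula contains an atom, we have a test for transparency:

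(Sym) A pre-model is transparent if, whenever $w\approx_iv$ and $\mathscr A_i(w)\ne\emptyset$, some $\mathscr A_i(w)$-symmetry sends $w$ to $v$.

We next turn pre-models into models by naming the $\approx_i$-classes with fresh atoms. The agents become aware of these atoms, so the principle must be checked for formulae containing them. We choose the names so that any finitely many fresh atoms carry no information.

**Lemma 3.** *Let $S$ be a countable pre-model over a finite set $Q$. There are a model $M$ and a surjection from $M$ onto $S$ preserving the truth values of all formulae over $Q$. If $S$ is $\mathcal L_I$-conjunctive, or transparent, then so is $M$.*

*Proof.* Partition $H=\mathcal P\setminus Q$ into infinite sets $H_i$ $(i\in\mathcal G)$. Assign pairwise disjoint infinite subsets of $H_i$ to the $\approx_i$-classes of $S$, and let $Z_i(w)$ be the set assigned to the class of $w$.

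The worlds of $M$ are the pairs $(w,h)$ with $h\subseteq H$ such that, for every $i$, the set $h\cap H_i$ differs finitely from $Z_i(w)$. The atoms true at $(w,h)$ are those true at $w$ and those in $h$. Put $\mathscr A_i(w,h)=\mathscr A_i(w)\cup H_i$, and let $(w,h)\sim_i(v,g)$ iff $w\sim_iv$. The induced relations satisfy
$$(w,h)\approx_i(v,g)\iff w\approx_iv\text{ and }h\cap H_i=g\cap H_i,$$
$$(w,h)\simeq_i(v,g)\iff w\simeq_iv .$$
The first holds because $h\cap H_i$ determines $Z_i(w)$. The second holds because every step in $S$ lifts to $M$, and all pairs above one world are $\sim_i$-related.

For plain $\psi$ and $h\subseteq H$, we define a formula $\psi^h$, temporarily allowing the constants $\top$ and $\bot$.

- For $p\in Q$, the formulae $p$ and $A_ip$ are unchanged.
- For $p\in H$, replace $p$ by the truth value of "$p\in h$" and $A_ip$ by that of "$p\in H_i$".
- The translation commutes with the connectives.
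- For a box $B$, put $(B\psi)^h=B\bigwedge_g\psi^g$, where $g$ ranges over the subsets of $At(\psi)\cap H$. When $B=[\approx]_i$, only those $g$ that agree with $h$ on $At(\psi)\cap H_i$ are used.

The formula $\psi^h$ is over $At(\psi)\cap Q$ and depends on $h$ only through $h\cap At(\psi)$. By induction,
$$M,(w,h)\vDash\psi\iff S,w\vDash\psi^h .$$
In the box case, each permitted pattern $g$ is realized by a successor of $(w,h)$ above each successor of $w$, because finite changes to the second coordinate are allowed. For $\psi$ over $Q$ we have $\psi^h=\psi$, which proves the first claim.

All relations are reflexive, so constants can be eliminated. Thus $\psi^h$ is equivalent to a constant or to a plain formula over $At(\psi)\cap Q$, which lies in $\mathcal L_I$ if $\psi$ does.

Let $(w,h)\vDash A_i\psi$. Then every $\psi^g$ is over $\mathscr A_i(w)$. Suppose that $S$ is $\mathcal L_I$-conjunctive, $\psi\in\mathcal L_I$ and $(w,h)\vDash I_i\psi$. Then $w\vDash I_i\bigwedge_g\psi^g$, so $w\vDash[\circ^+]_i\bigwedge_g\psi^g$, and so $(w,h)\vDash E_i\psi$.

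Suppose instead that $S$ is transparent and $(w,h)\approx_i(v,g)$. Since $At(\psi)\cap H\subseteq H_i$, we have $\psi^h=\psi^g$, and $w$ and $v$ agree on this formula. Hence the two pairs agree on $\psi$. ∎

## 4 Non-Axiomatizability

In this section and the next, $a$ and $b$ are distinct agents. In our constructions, any further agents have identity relations and empty awareness sets. In this section, $\vdash$ is provability in $\mathbf{CP}_{I\approx}$.

### 4.1 A Representation of Counter Machines

**Definition 6.** A *machine* has disjoint finite sets $\Lambda$ of labels and $J$ of counters, with $|J|\ge2$, and an initial label. Each label carries one instruction:

- $\mathrm{inc}(j,\ell')$: increment counter $j$ and go to $\ell'$;
- $\mathrm{dec}(j,\ell',\ell'')$: if counter $j$ is zero, go to $\ell'$; otherwise decrement it and go to $\ell''$;
- $\mathrm{guess}(j,\ell')$: put an arbitrary natural number into counter $j$ and go to $\ell'$;
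- $\mathrm{halt}$.

A *configuration* is a pair $c=(\ell,(n_j)_{j\in J})$. Runs start at the configuration $c_0$ with the initial label and all counters zero.

Having no infinite run is a $\Pi^1_1$-hard property of machines (cf. [1]). By Kleene's normal form [15, Chapter 16], every $\Pi^1_1$ set has the form $\{n: T_n\text{ has no infinite branch}\}$ for a uniformly recursive family of trees $T_n\subseteq\mathbb N^{<\omega}$. Machines without guesses compute all recursive functions [13]. So from $n$ we can construct a machine that repeatedly appends a guessed number to a coded sequence and halts when the sequence is outside $T_n$.

Fix a machine. We use the atoms $r$ and $s$ and the two vocabularies $X=\{x_k:k\in\Lambda\cup J\}$ and $Y=\{y_k:k\in\Lambda\cup J\}$. Write $p^1=p$ and $p^0=\neg p$. A number is represented as a distance:
$$\nu_0(\chi)=\chi,\qquad\nu_{n+1}(\chi)=\Diamond_a^{n+1}\chi\wedge\neg\Diamond_a^n\chi .$$
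For $c=(\ell,(n_j)_j)$, let $\gamma_c^x=x_\ell\wedge\bigwedge_j\nu_{n_j}(x_j)$, and define $\gamma_c^y$ likewise. Both are in $\mathcal L_{I\approx}$.

Let $\chi\doteq\chi'$ abbreviate $[\circ^+]_a(\chi\leftrightarrow\chi')$, and let $K_j=\bigwedge_{k\in J\setminus\{j\}}(x_k\doteq y_k)$. Define $\tau_\ell$ from the instruction at $\ell$:
$$\begin{array}{ll}
\mathrm{inc}(j,\ell'):&K_j\wedge y_{\ell'}\wedge\neg y_j\wedge(x_j\doteq\Diamond_ay_j),\\
\mathrm{dec}(j,\ell',\ell''):&K_j\wedge(x_j\to y_{\ell'})\wedge(\neg x_j\to y_{\ell''})\wedge(y_j\doteq\Diamond_ax_j),\\
\mathrm{guess}(j,\ell'):&K_j\wedge y_{\ell'}\wedge\neg[\circ^+]_a\neg y_j,\\
\mathrm{halt}:&\neg x_\ell .
\end{array}$$
Put
$$\mathrm{Step}=\bigwedge_{\ell\in\Lambda}(x_\ell\to\tau_\ell),\qquad\mathrm{Copy}=\bigwedge_{k\in\Lambda\cup J}(x_k\doteq y_k).$$

**Definition 7.** The formula $\Phi$ of the machine is the conjunction of the following, for $\epsilon\in\{0,1\}$:
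$$\bigwedge_{p\in X\cup\{s\}}A_ap\ \wedge\ \Box_a\bigwedge_{p\in Y}A_bp,\tag{F1}$$
$$\langle\approx\rangle_aI_ar^\epsilon\ \wedge\ \Box_a\langle\approx\rangle_bI_bs^\epsilon,\tag{F2}$$
$$\Box_a\Big(r^\epsilon\to\Box_b\big((s^\epsilon\to\mathrm{Step})\wedge(s^{1-\epsilon}\to\mathrm{Copy})\big)\Big),\tag{F3}$$
$$\Diamond_a\Diamond_b\gamma^x_{c_0}.\tag{F4}$$

It is a plain formula of depth at most 7.

### 4.2 From Models to Runs

The first lemma expresses the copying described in Section 2.

**Lemma 4.** *For $\psi\in\mathcal L_{I\approx}$ and any $\chi$,*
$$\vdash A_i\psi\wedge\Diamond_i\psi\wedge\langle\approx\rangle_iI_i\chi\to\Diamond_i(\chi\wedge\psi).$$

*Proof.* From $\mathrm{cp}_i(\neg\psi)$ and MIX we get $\vdash A_i\psi\wedge I_i\neg\psi\to\Box_i\neg\psi$, that is, $\vdash A_i\psi\wedge\Diamond_i\psi\to\hat I_i\psi$. By (1) and axiom 5, the antecedent implies $[\approx]_i(A_i\psi\wedge\Diamond_i\psi)$. Hence $\vdash A_i\psi\wedge\Diamond_i\psi\to[\approx]_i\hat I_i\psi$. Combining this with $\langle\approx\rangle_iI_i\chi$ gives the claim. ∎

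Next we check the arithmetic.

**Lemma 5.** *Let $c$ be a configuration.*

1. $\vdash\mathrm{Copy}\wedge\gamma_c^y\to\gamma_c^x$.
2. *If the instruction of $c$ is* inc *or* dec *and its successor is $c'$, then* $\vdash\mathrm{Step}\wedge\gamma_c^x\to\gamma_{c'}^y$.
3. *If it is* halt, *then* $\vdash\neg(\mathrm{Step}\wedge\gamma_c^x)$.
4. *If it is* guess, *then every world satisfying $\mathrm{Step}\wedge\gamma_c^x$ satisfies $\gamma^y_{c'}$ for some successor $c'$ of $c$.*

*Proof.* By MIX, $\vdash[\circ^+]_a\theta\to\Box_a^n\theta$ for every $n\geq0$. Hence
$$\vdash(\chi\doteq\chi')\to(\nu_n(\chi)\leftrightarrow\nu_n(\chi')).\tag{2}$$
By the definition of $\nu_n$ and T,
$$\vdash\nu_{n+1}(\chi)\leftrightarrow\neg\chi\wedge\nu_n(\Diamond_a\chi).\tag{3}$$
Item 1 follows from (2), and item 3 is immediate. In items 2 and 4, the unchanged counters are handled by $K_j$ and (2).

For an increment, $\nu_n(x_j)$ gives $\nu_n(\Diamond_ay_j)$ by (2). With $\neg y_j$, this gives $\nu_{n+1}(y_j)$ by (3).

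For a decrement at zero, $x_j$ gives $y_{\ell'}$ and $\Diamond_ax_j$, hence $y_j$. For a decrement at $n+1$, (3) gives $\neg x_j$ and $\nu_n(\Diamond_ax_j)$, hence $y_{\ell''}$ and $\nu_n(y_j)$.

For a guess, $\neg[\circ^+]_a\neg y_j$ implies that $\Diamond_a^ny_j$ is true for some $n$. For the least such $n$, the formula $\nu_n(y_j)$ is true. ∎

We now close the cycle.

**Lemma 6.** *For every configuration $c$:*

1. $\vdash\Phi\wedge\Diamond_a\Diamond_b\gamma_c^x\to\Diamond_a\Diamond_b(\mathrm{Step}\wedge\gamma_c^x)$;
2. $\vdash\Phi\wedge\Diamond_a\Diamond_b\gamma_c^y\to\Diamond_a\Diamond_b\gamma_c^x$.

*Proof.* For item 1, let $\psi_\epsilon=\Diamond_b(s^\epsilon\wedge\gamma_c^x)$. The antecedent yields $\Diamond_a\psi_0\vee\Diamond_a\psi_1$. Consider the case $\Diamond_a\psi_\epsilon$. We have $A_a\psi_\epsilon$ by (F1) and $\langle\approx\rangle_aI_ar^\epsilon$ by (F2). Lemma 4 gives $\Diamond_a(r^\epsilon\wedge\psi_\epsilon)$, and (F3) gives the conclusion.

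For item 2, we similarly split into the two cases $\Diamond_a(r^\epsilon\wedge\Diamond_b\gamma^y_c)$. Under $\Diamond_a$, (F1) supplies $A_b\gamma_c^y$ and (F2) supplies $\langle\approx\rangle_bI_bs^{1-\epsilon}$. Lemma 4 for agent $b$ gives
$$\Diamond_a\big(r^\epsilon\wedge\Diamond_b(s^{1-\epsilon}\wedge\gamma_c^y)\big).$$
By (F3) we get $\Diamond_a\Diamond_b(\mathrm{Copy}\wedge\gamma_c^y)$, and Lemma 5(1) finishes the proof. ∎

### 4.3 From Runs to Models

**Lemma 7.** *If the machine has an infinite run, then $\Phi$ is satisfiable in $\mathsf{Tr}$.*

*Proof.* Let the run be $c_0,c_1,\dots$. By Lemma 3, it suffices to satisfy $\Phi$ in a countable transparent pre-model over $X\cup Y\cup\{r,s\}$.

For $\delta,\epsilon\in\{0,1\}$, take a *hub* $h_{\delta\epsilon}$ and, for every $t\in\mathbb Z$, a *line* of worlds $(\delta,\epsilon,t,n)$ with *positions* $n\in\mathbb N$. The classes that are not singletons are as follows:

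- for $\sim_a$, the positions $\{2k+1,2k+2\}$ of a line;
- for $\approx_a$, the positions $\{2k,2k+1\}$ of a line, and the pairs $\{h_{0\epsilon},h_{1\epsilon}\}$;
- for $\sim_b$, the sets $B_{\delta\epsilon}=\{h_{\delta\epsilon}\}\cup\{(\delta,\epsilon,t,0):t\in\mathbb Z\}$;
- for $\approx_b$, the pairs $\{h_{\delta0},h_{\delta1}\}$.

Agent $a$ is aware of $X\cup\{s\}$ at hubs and of nothing on lines. Agent $b$ is aware of $Y$ everywhere.

The literals $r^\delta$ and $s^\epsilon$ hold at all worlds with indices $\delta,\epsilon$. At hubs, all atoms of $X\cup Y$ are false. We say that $X$ *encodes* $(\ell,(n_j)_j)$ on a line if $x_\ell$ is true throughout it, the other label atoms of $X$ are false on it, and $x_j$ is true exactly at the positions $\ge2n_j$. For $t<0$, encoding $c_t$ means that all atoms of $X$ are false on the line. The same terms apply to $Y$. Let $\sigma(\delta,\epsilon)$ be $1$ if $\delta=\epsilon$ and $0$ otherwise. On the line $(\delta,\epsilon,t)$, let $X$ encode $c_t$ and let $Y$ encode $c_{t+\sigma(\delta,\epsilon)}$.

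This is a pre-model. Flipping $\delta$ is an $(X\cup\{s\})$-symmetry. The map
$$h_{\delta\epsilon}\mapsto h_{\delta,1-\epsilon},\qquad(\delta,\epsilon,t,n)\mapsto\big(\delta,\,1-\epsilon,\,t+\sigma(\delta,\epsilon)-\sigma(\delta,1-\epsilon),\,n\big)$$
is a $Y$-symmetry. By (Sym), the pre-model is transparent.

We check $\Phi$ at $h_{00}$. There $\Box_a$ ranges over $h_{00}$ and $h_{10}$, and at $h_{\delta0}$ the operator $\Box_b$ ranges over $B_{\delta0}\cup B_{\delta1}$. So (F1) and (F2) hold, and $(0,0,0,0)$ witnesses (F4).

For (F3), both Step and Copy hold at hubs. Each line is one $\simeq_a$-class, so Copy holds on the lines with $\delta\ne\epsilon$. On the lines with $\delta=\epsilon$ and $t<0$, Step is vacuous.

It remains to consider $\delta=\epsilon$ and $t\ge0$. If an atom $p$ is true exactly at the positions $\ge2n$ of a line, then $\Diamond_ap$ is true exactly at the positions $\ge2\max(n-1,0)$. Since $c_{t+1}$ is a successor of $c_t$, it follows for each of the three non-halting instructions that $\tau_\ell$ holds at position $0$, where $\ell$ is the label of $c_t$. Hence Step holds there. ∎

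We can now prove the main theorem.

**Theorem 1.** *Let $|\mathcal G|\ge2$. Validity over any class $\mathsf K$ with $\mathsf{Tr}\subseteq\mathsf K\subseteq\mathsf C_{I\approx}$ is $\Pi^1_1$-hard, even for plain formulae of depth at most 7. For $\mathsf{Tr}$, $\mathsf C$ and $\mathsf C_{I\approx}$, validity is $\Pi^1_1$-complete. In particular, none of these logics is recursively axiomatizable.*

*Proof.* Suppose that $\Phi$ holds at a world $w$ of a model in $\mathsf C_{I\approx}$. Consider the set of configurations $c$ with $w\vDash\Diamond_a\Diamond_b\gamma_c^x$. It contains $c_0$. By Lemmas 6(1), 5 and 6(2), each of its members has a successor in it. So the machine has an infinite run. Together with Lemma 7, this shows that $\neg\Phi$ is valid over $\mathsf K$ iff the machine has no infinite run.

For the upper bound, take a world of a model in one of the three classes. Close it under adding, for each false boxed formula at each world obtained, a witness and a finite path leading to that witness. The resulting submodel is countable and, by induction, preserves the truth values of all formulae. It therefore belongs to the same class. So a formula is satisfiable in the class iff there are a coded countable model and a relation between its worlds and formulae that obeys Definition 3, validates the defining schema, and makes the formula true somewhere. These conditions are arithmetical in the code and the relation. Hence satisfiability is $\Sigma^1_1$. ∎

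Thus $\mathbf{CP}$ is incomplete for $\mathsf C$. The same construction shows that it is also undecidable.

**Theorem 2.** *Let $|\mathcal G|\ge2$. Every set of formulae that contains the theorems of $\mathbf{CP}_{I\approx}$ and is valid over $\mathsf{Tr}$ is undecidable.*

*Proof.* Take a machine without guesses. If it halts, applying Lemmas 5 and 6 along its run gives $\vdash\neg\Phi$. Otherwise, $\neg\Phi$ is not valid over $\mathsf{Tr}$, by Lemma 7. This reduces the halting problem to the given set. ∎

## 5 Agreement with FH Logic: A Non-Elementary Lower Bound

Section 4 applied the principle to formulae containing $[\approx]$. We now assume only that the two semantics agree on $\mathcal L_{FH}$, that is, we work in $\mathsf C_I$.

We use the theorem of Fischer and Meyer as presented by Statman [16]; see also [18]. Consider sentences with typed variables ranging over $\{0,1\}$ and its iterated power sets. Their atomic formulae are $0\in u$, $1\in u$ and $u\in v$, at the appropriate types. *Truth of these sentences is not decidable in elementary time.*

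**Definition 8.** Let $D_0=\{\emptyset\}$ and $D_{k+1}=2^{D_k}$, so that $D_k\subseteq D_{k+1}$. A variable of type $k$ ranges over $D_k$. *Set formulae* are built from $\top$ and $\bot$ by $\wedge$, $\vee$, the quantifiers $\exists u$, and the bounded quantifiers $\exists u\in v$ and $\forall u\in v$, where the type of $v$ is one more than that of $u$.

**Lemma 8.** *Truth of set sentences is not decidable in elementary time.*

*Proof.* Set formulae with only bounded quantifiers are closed under negation, by duality. Define $u=v$ as $\top$ at type $0$. Recursively, define $u\in v$ as $\exists u'\in v\,(u=u')$, and define $u=v$ at higher types as $\forall u'\in u\,(u'\in v)\wedge\forall v'\in v\,(v'\in u)$. These formulae have size at most exponential in the type. The statements $u=\emptyset$ and $u'=u\cup\{v\}$ are then bounded formulae too.

Identify $\{0,1\}$ with $D_1$, and take a Fischer–Meyer sentence whose types, so numbered, are at most $m$. Its atomic formulae are expressible as above. Introduce existentially quantified variables $z_0,\dots,z_m$, with $z_k$ of type $k+1$. State that $z_0\ne\emptyset$ and, for $k<m$, that $z_{k+1}$ contains $\emptyset$ and contains $u\cup\{v\}$ whenever $u\in z_{k+1}$ and $v\in z_k$. These bounded conditions hold exactly when $z_k=D_k$ for all $k$. Now bound each original quantifier of type $k$ by $z_k$. This gives an equivalent set sentence in exponential time. ∎

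Fix a set sentence $\theta_0$ with types at most $m$ and quantifier depth $N\ge1$. Rename its variables so that a quantifier in the scope of $n$ others binds $u_{n+1}$. We use the atoms $p,q_1,\dots,q_N$. Put $d_n=3^n(2m+2)$ and
$$\blacksquare\psi=I_aI_bI_a\psi,\qquad\langle\ni\rangle\psi=\hat I_b\big(p\wedge\hat I_a(\neg p\wedge\psi)\big),$$
$$\mathrm{Mark}_n\psi=\hat I_b\Big(A_ap\wedge\bigwedge_{j<n}A_aq_j\wedge\langle\approx\rangle_a(I_aq_n\wedge\psi)\Big).$$
The duals of $\blacksquare$ and $\langle\ni\rangle$ are $\blacklozenge$ and $[\ni]$. The translation $*$ sends $\top$ to $p\vee\neg p$ and $\bot$ to $p\wedge\neg p$, commutes with $\wedge$ and $\vee$, and satisfies
$$\begin{aligned}
(\exists u_{n+1}\,\theta)^*&=\blacklozenge^{d_n}\mathrm{Mark}_{n+1}\theta^*,\\
(\exists u_{n+1}\in u_j\,\theta)^*&=\blacksquare^{d_n}\big(q_j\to\langle\ni\rangle\mathrm{Mark}_{n+1}\theta^*\big),\\
(\forall u_{n+1}\in u_j\,\theta)^*&=\blacksquare^{d_n}\big(q_j\to[\ni]\mathrm{Mark}_{n+1}\theta^*\big).
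\end{aligned}$$

**Lemma 9.** *If $\theta_0^*$ is satisfiable in $\mathsf C_I$, then $\theta_0$ is true.*

*Proof.* Work in a model in $\mathsf C_I$. Write $w\to v$ for the relation underlying $\langle\ni\rangle$. Measure distance in steps of the relation underlying $\blacksquare$, which is reflexive and symmetric and contains $\to$ and $\sim_b$. Define
$$\mathrm{val}_0(w)=\emptyset,\qquad\mathrm{val}_{k+1}(w)=\{\mathrm{val}_k(v):w\to v\}\in D_{k+1}.$$
These functions are constant on $\sim_b$-classes. The condition $\mathrm{val}_k(w)=e$ is defined by a formula $\chi_{k,e}\in\mathcal L_I$ over $\{p\}$. For $k=0$, take a tautology. For $k+1$, take the conjunction of $\langle\ni\rangle\chi_{k,f}$ for $f\in e$ and $\neg\langle\ni\rangle\chi_{k,f}$ for $f\in D_k\setminus e$.

Consider a subformula in the scope of $u_1,\dots,u_n$, of types $k_1,\dots,k_n$. Say that $w$ *stores* $e_1,\dots,e_n$ if $w\vDash\blacklozenge^{d_n}(q_j\wedge\chi_{k_j,e_j})$ for all $j\le n$.

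*Claim.* Let $w$ store $e_1,\dots,e_n$. Let $w'$ be within distance $d_n+1$ of $w$ and satisfy $\mathrm{Mark}_{n+1}\psi$, and put $e=\mathrm{val}_{k_{n+1}}(w')$. Then some world satisfies $\psi$ and stores $e_1,\dots,e_n,e$.

To prove the claim, take witnesses $w'\sim_bw''\approx_av$ for $\mathrm{Mark}_{n+1}\psi$. Since $2d_n+2\le d_{n+1}$, the world $w''$ satisfies $\blacklozenge^{d_{n+1}}(q_j\wedge\chi_{k_j,e_j})$ for $j\le n$. It also satisfies $\hat I_a\chi_{k_{n+1},e}$. All these formulae begin with $\hat I_a$, so $a$ knows them implicitly at $w''$. They lie in $\mathcal L_I$ and she is aware of them, so she knows them explicitly. Therefore they hold at $v$. Since $v\vDash I_aq_{n+1}\wedge\psi$, the world $v$ is as required.

We now show by induction on $\theta$ that if $w$ stores $e_1,\dots,e_n$ and satisfies $\theta^*$, then $\theta$ is true of $e_1,\dots,e_n$. Constants and connectives are immediate, and the unbounded quantifier follows from the claim.

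For a quantifier bounded by $u_j$, choose $w_1$ within distance $d_n$ of $w$ satisfying $q_j\wedge\chi_{k_j,e_j}$. The values $\mathrm{val}_{k_j-1}(w')$ with $w_1\to w'$ are exactly the members of $e_j$. Apply the claim and the induction hypothesis to one such $w'$ in the existential case, and to all of them in the universal case. The lemma is the case $n=0$. ∎

**Lemma 10.** *If $\theta_0$ is true, then $\theta_0^*$ is satisfiable in $\mathsf{Tr}$.*

*Proof.* We first describe a frame with one $\sim_b$-class $B_e$ for each $e\in D_m$. The class $B_e$ contains worlds $z_{e,1},\dots,z_{e,N}$, each alone in its $\sim_a$-class. For every $f\in e$, add a new two-element $\sim_a$-class with one world in $B_e$ and the other in $B_f$, and make $p$ true at the former. Everywhere else $p$ is false.

From $B_e$, the relation $\to$ leads into exactly the classes $B_f$ with $f\in e$. Every world reaches $B_\emptyset$ in at most $m$ such steps. So any two worlds are within distance $2m+1\le d_0$.

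The worlds of our pre-model are the pairs $(z,g)$ with $z$ in this frame and $g\in(D_m)^N$. The relations $\sim_a$ and $\sim_b$ act on $z$ and keep $g$ fixed. The atom $p$ is read from $z$, and $q_j$ is true iff $z\in B_{g_j}$. Put
$$\mathscr A_a(z_{e,n},g)=\{p,q_1,\dots,q_{n-1}\},$$
and let $(z_{e,n},g)\approx_a(z_{e,n},g')$ iff $g_j=g'_j$ for all $j<n$. All other awareness sets are empty, and all other $\approx_i$-classes are singletons.

Applying a permutation of $D_m$ to each coordinate $j\ge n$ is a $\{p,q_1,\dots,q_{n-1}\}$-symmetry. By (Sym), the pre-model is transparent.

By induction, if a subformula $\theta$ is true of $g_1,\dots,g_n$, then $\theta^*$ holds at every $(z,g)$. For a quantifier with body $\theta'$, suppose that $\theta'$ is true of $g_1,\dots,g_n,e$ and that $z\in B_e$. Then $\mathrm{Mark}_{n+1}\theta'^*$ holds at $(z,g)$: move to $z_{e,n+1}$ and change coordinate $n+1$ to $e$. The three quantifier cases follow from this fact, the description of $\to$ and the bound on distances. Lemma 3 completes the proof. ∎

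**Theorem 3.** *Let $|\mathcal G|\ge2$ and $\mathsf{Tr}\subseteq\mathsf K\subseteq\mathsf C_I$. Validity over $\mathsf K$ is not decidable in elementary time, even for formulae of $\mathcal L_{I\approx}$.*

*Proof.* The formula $\theta_0^*\in\mathcal L_{I\approx}$ is computable from $\theta_0$ in elementary time. By Lemmas 9 and 10, it is satisfiable in $\mathsf K$ iff $\theta_0$ is true. Apply Lemma 8. ∎

## 6 Hilbert System $\mathbf{CP}_I$

This section shows that Theorem 1 extends neither to $\mathsf C_I$ nor to one agent.

### 6.1 Finite Pre-Models

We begin with the usual finite canonical construction for common knowledge [8], a version of which is also used in [12].

**Lemma 11.** *Let $L$ be an axiomatic extension of $\mathbf{AIL}$ that proves (1). Let $\varphi$ be $L$-consistent, let $Q=At(\varphi)$, and let $\theta$ be a theorem of $L$ over $Q$. Then some pre-model over $Q$ validates $\theta$ and satisfies $\varphi$, and its size is at most exponential in a polynomial of the lengths of $\varphi$ and $\theta$.*

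*Proof.* Assume that both formulae are plain. Let $\Delta$ be the least set that is closed under subformulae and contains:

- $\varphi$ and $\theta$;
- $I_iA_ip$, $[\approx]_iA_ip$ and $[\approx]_ip$, for all $i$ and all $p\in Q$;
- $I_i[\circ^+]_i\psi$ and $[\approx]_i[\circ^+]_i\psi$, whenever it contains $[\circ^+]_i\psi$.

For $t\subseteq\Delta$, let $\hat t$ be the conjunction of the members of $t$ and the negations of the other members of $\Delta$. The worlds are the sets $t$ with $\hat t$ consistent. For a set $U$ of worlds, put $\hat U=\bigvee_{t\in U}\hat t$. For the set $W$ of all worlds, $\vdash_L\hat W$.

Read the valuation and awareness from membership. Let $t\sim_iu$ iff $t$ and $u$ contain the same formulae $I_i\psi$, and define $\approx_i$ likewise from the formulae $[\approx]_i\psi$. The system proves that $A_ip$, $I_iA_ip$ and $[\approx]_iA_ip$ are equivalent, and it proves $A_ip\to(p\leftrightarrow[\approx]_ip)$. So this is a pre-model.

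If $U$ is closed under the relation of a box $B$, then $\vdash_L\hat U\to B\hat U$. For $I_i$ and $[\approx]_i$, this holds because S5 proves $\hat t\to B\neg\hat u$ whenever $t$ and $u$ disagree on some $B\psi$. For $[\circ^+]_i$, it follows from these two cases by IND.

We show by induction that $t\vDash\psi$ iff $\psi\in t$, for $\psi\in\Delta$. Only boxes need attention. Let $U$ be the class of $t$ for the box $B$. Membership of $B\psi$ is constant on $U$. For $B=[\circ^+]_i$, this uses the provable equivalence of $B\psi$, $I_iB\psi$ and $[\approx]_iB\psi$. So $B\psi\in t$ puts $\psi$ into every member of $U$. Conversely, if $\psi$ belongs to every member of $U$, then $\vdash_L\hat U\to\psi$, hence $\vdash_L\hat U\to B\psi$, and so $B\psi\in t$.

Finally, every world contains $\theta$ and some world contains $\varphi$. ∎

Formula (1) is valid. Taking $L=\mathbf{AIL}+(1)$ and using Lemma 3, we see that a formula is satisfiable in a model iff it is satisfiable in a pre-model of exponential size. This gives the first row of Table 1.

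The addition of (1) is needed for the system as printed in the arXiv version of [12]. Take two worlds with the same valuation and different awareness sets, and interpret $\sim_i$ as the identity and $\approx_i$ as the universal relation. This structure validates $\mathbf{AIL}$ but not (1).

### 6.2 Completeness

Lemma 11 secures only finitely many instances of the principle. We now pass from these to all instances in $\mathcal L_I$. All pre-models below are countable and over a fixed finite set $Q$.

For $X\subseteq Q$ and $n\le\infty$, write $w\equiv_n^Xv$ if $w$ and $v$ satisfy the same $\mathcal L_I$-formulae over $X$ of depth at most $n$. The worlds may belong to different pre-models. We use two standard facts for finite $n$ [3, Section 2.3], treating each $A_ip$ as an atom.

- For $X\ne\emptyset$, one can compute a finite list of $\mathcal L_I$-formulae over $X$ that includes a definition of each $\equiv^X_n$-class.
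- (Matching) If $w\equiv_{n+1}^Xv$ and $w\sim_iw'$, then $w'\equiv_n^Xv'$ for some $v'\sim_iv$.

**Lemma 12.** *If $n$ is finite and $v\equiv_n^Xu$, then some world $u'$ of some pre-model satisfies $u'\equiv_n^Qv$ and $u'\equiv_\infty^Xu$.*

*Proof.* The worlds are the sequences $(v_0,u_0)\,i_1\,(v_1,u_1)\cdots i_k\,(v_k,u_k)$, of any length $k\geq0$, such that:

- $(v_0,u_0)=(v,u)$, and consecutive agents differ;
- $v_{j-1}\sim_{i_j}v_j$ and $u_{j-1}\sim_{i_j}u_j$;
- $v_j\equiv^X_{n-j}u_j$ whenever $j\le n$.

A $\sim_i$-class consists of a sequence whose last agent, if any, is not $i$ (its *base*), together with its one-step extensions by $i$. Each $\approx_i$ is the identity. The truth and awareness of atoms in $X$ are copied from $u_k$, and those of the other atoms from $v_k$. This is a pre-model. Let $u'$ be the sequence of length $0$.

The map to $u_k$ sends each $\sim_i$-class onto a $\sim_i$-class. This follows from Matching when the base has length below $n$. Otherwise, extend the base by repeating its last $v$-entry. Hence $u'\equiv_\infty^Xu$.

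By Matching, the map to $v_k$ sends each class whose base has length below $n$ onto a class. It preserves all atoms and awareness when $k\le n$. A class containing a sequence of length $k$ has a base of length at most $k$ and members of length at most $k+1$. By induction on $l$, a sequence of length $k$ is therefore $\equiv_l^Q$-equivalent to $v_k$ whenever $k+l\le n$. Hence $u'\equiv_n^Qv$. ∎

**Lemma 13.** *Let a plain formula $\varphi$ of depth $d$ hold at a world $w_0$ of a finite pre-model $S$. Suppose that*

$(*)$ *whenever $w\simeq_iv$ in $S$ and $X=\mathscr A_i(w)$, there is $v'\sim_iv$ with $v'\equiv_d^Xw$.*

*Then $\varphi$ is satisfiable in $\mathsf C_I$.*

*Proof.* We build a tree. Each node $t$ has a *guide* $u(t)$, which is a world of some pre-model. A node at level $k\le d$ also has a *source* $w(t)$ in $S$ with $w(t)\equiv_{d-k}^Qu(t)$. At the root, both are $w_0$. A node takes its valuation and awareness from its guide, and so agrees on them with its source if it has one.

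For each node $t$ and each agent $i$ such that $t$ is not itself an $i$-child, we create $i$-children. Together with $t$, they form an *$i$-family*. Every node lies in exactly one $i$-family for each $i$, and $\sim_i$ and $\approx_i$ will hold only inside $i$-families. Let $t$ be at level $k$.

If $k\ge d$, create one child with guide $u$ for each $u\sim_iu(t)$. The family is a single $\sim_i$-class, on which $\approx_i$ is the identity.

If $k<d$, let $X=\mathscr A_i(w(t))$. For each $\sim_i$-class $c$ inside the $\simeq_i$-class of $w(t)$, choose $v_c\in c$ and a world $u_c$ with
$$u_c\equiv^Q_{d-k}v_c,\qquad u_c\equiv_\infty^Xu(t).$$
For the class containing $w(t)$, choose $v_c=w(t)$ and $u_c=u(t)$. For the others, $(*)$ gives $v_c\equiv^X_{d-k}u(t)$, and Lemma 12 gives $u_c$. Create a child with source $v$ and guide $u$ for every $v\in c$ and $u\sim_iu_c$ with $v\equiv^Q_{d-k-1}u$. Two members of the family are related by $\sim_i$, or by $\approx_i$, iff their sources are.

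The result is a countable pre-model. By Matching, the guide map sends each $\sim_i$-class onto a $\sim_i$-class. So every node agrees with its guide on $\mathcal L_I$. In a family of the second kind, agent $i$ has awareness set $X$ throughout, and all the $u_c$ are $\equiv^X_\infty$-equivalent. Hence the members of the family agree on $I_i\psi$ for every $\psi\in\mathcal L_I$ over $X$. A family of the first kind is a single $\sim_i$-class. Since every $\simeq_i$-class lies within an $i$-family, the pre-model is $\mathcal L_I$-conjunctive.

By Matching again, the source map sends each family of the second kind onto a $\simeq_i$-class of $S$. The relations on the family are pulled back along this map, so it sends each $\sim_i$-, $\approx_i$- and $\simeq_i$-class in the family onto the corresponding class of $S$. A node at level $k<d$ lies only in families of this kind, and their members have level at most $k+1$. By induction on formulae, a node at level $k\le d$ agrees with its source on all plain formulae of depth at most $d-k$. Thus $\varphi$ holds at the root, and Lemma 3 applies. ∎

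**Theorem 4.** *For any finite non-empty set of agents, $\mathbf{CP}_I$ is sound and complete for validity of $\mathcal L_{AIL}$-formulae over $\mathsf C_I$, and this validity problem is decidable.*

*Proof.* Soundness was noted in Subsection 3.3. Let $\varphi$ be plain, of depth $d$, and let $Q=At(\varphi)$. Let $\theta$ be the conjunction of the axioms $\mathrm{cp}_i(\neg\chi)$, where $i\in\mathcal G$ and $\chi$ ranges over the lists defining the $\equiv_d^X$-classes for all non-empty $X\subseteq Q$.

Every pre-model validating $\theta$ satisfies $(*)$. This is trivial when $X=\emptyset$. Otherwise, let $\chi$ define the $\equiv^X_d$-class of $w$. If no suitable $v'$ existed, then $v\vDash I_i\neg\chi\wedge A_i\neg\chi$. This gives $v\vDash[\circ^+]_i\neg\chi$, contradicting $w\simeq_iv$.

Each of the following statements now implies the next, and the last implies the first, by Lemma 11, Lemma 13 and soundness:

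1. $\varphi$ is $\mathbf{CP}_I$-consistent;
2. some pre-model within the size bound of Lemma 11 validates $\theta$ and satisfies $\varphi$;
3. $\varphi$ is satisfiable in $\mathsf C_I$.

This proves completeness. Decidability follows because statement 2 can be checked by a finite search. ∎

**Theorem 5.** *If $|\mathcal G|=1$, then $\mathsf C=\mathsf C_{I\approx}=\mathsf C_I$. Hence $\mathbf{CP}$ is sound and complete for $\mathsf C$, and validity over $\mathsf C$ is decidable.*

*Proof.* Take a model in $\mathsf C_I$ and a $\simeq$-class in it, with awareness set $X$. We show by induction that every plain formula over $X$ is equivalent on this class to a propositional formula over $X$. The formulae $Ap$ with $p\in X$ are true throughout the class. For propositional $\pi$ over $X$, the formula $[\approx]\pi$ is equivalent to $\pi$. By $\mathrm{cp}(\pi)$, the formula $I\pi$ is equivalent to $[\circ^+]\pi$, whose truth value is constant on the class.

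Thus every instance of the principle follows from the propositional ones. The remaining claims follow from Theorem 4, since $\mathbf{CP}$ is sound and extends $\mathbf{CP}_I$. ∎

## 7 Related Work

**Logics of awareness.** The closest work is [12], from which the language, the models and the base system are taken. Kubono [11] translates a fragment of AIL into the unawareness structures of Heifetz, Meier and Schipper, where explicit knowledge is conjunctive [2], and leaves the comparison of explicit knowledge open. Neither paper studies the logic of the conjunctive models, and we know of no earlier bound for it. Halpern and Rêgo [9] obtain an undecidable logic of awareness by adding propositional quantifiers, but its validities remain recursively enumerable. The logics of Theorem 1 have no quantifiers and are not even arithmetical.

**Agreement on a vocabulary.** Modalities for agreement on a finite set of atoms give the decidable ceteris paribus logic of [7]. Awareness bisimulation [4] compares worlds by modal formulae in a restricted vocabulary. Transparency is a requirement of the second kind: it says that awareness-indistinguishable worlds agree on every formula of which the agent is aware. By Theorem 1, multi-agent AIL cannot adopt this requirement and remain axiomatizable.

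**Proof techniques.** Halpern and Vardi [10] found a similar pattern of non-elementary and $\Pi^1_1$ lower bounds for knowledge and time, caused there by conditions such as no forgetting. The use of two incomparable views to synchronize machine configurations is familiar from distributed synthesis [14]. Encoding towers of exponentials in shallow structures is also established, for instance for products of modal logics [6]. Lemma 12 is an amalgamation argument of the kind used for uniform interpolation [17]. The steps specific to AIL are the cycle of Lemma 6, the binding of variables through awareness in Lemma 9, and the passage to models in Lemmas 3 and 13.

## 8 Conclusion

We studied the AIL models in which explicit knowledge obeys the definition of Fagin and Halpern, assuming countably infinitely many atoms. With at least two agents, their logic is $\Pi^1_1$-complete (Theorem 1), and the evident Hilbert system is incomplete and undecidable (Theorem 2). Restricting the definition to formulae of FH logic restores completeness and decidability (Theorem 4), though not an elementary decision procedure (Theorem 3). With one agent, the evident system is complete (Theorem 5).

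Two questions remain open.

**The fragment without $[\circ^+]$.** For two or more agents, validity of $\mathcal L_{I\approx}$-formulae over $\mathsf C$ is non-elementary by Theorem 3. We do not know whether it is decidable.

**Finitely many atoms.** If $\mathcal P$ is finite, each $\simeq_i$-class contains at most $2^{|\mathcal P|}$ classes of $\approx_i$. All truth conditions are then first-order, so the logic of $\mathsf C$ is recursively enumerable, and Theorem 1 does need infinitely many atoms. We have not determined for which finite numbers of atoms this logic is decidable.

## References

[1] K. R. Apt and G. D. Plotkin. Countable nondeterminism and random assignment. *Journal of the ACM* 33, 1986.

[2] G. Belardinelli and B. C. Schipper. Implicit knowledge in unawareness structures. *Synthese* 204, 2024.

[3] P. Blackburn, M. de Rijke and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

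[4] H. van Ditmarsch, T. French, F. R. Velázquez-Quesada and Y. N. Wáng. Implicit, explicit and speculative knowledge. *Artificial Intelligence* 256, 2018.

[5] R. Fagin and J. Y. Halpern. Belief, awareness, and limited reasoning. *Artificial Intelligence* 34, 1988.

[6] S. Göller, J. C. Jung and M. Lohrey. The complexity of decomposing modal and first-order theories. *ACM Transactions on Computational Logic* 16, 2015.

[7] D. Grossi, E. Lorini and F. Schwarzentruber. The ceteris paribus structure of logics of game forms. *Journal of Artificial Intelligence Research* 53, 2015.

[8] J. Y. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence* 54, 1992.

[9] J. Y. Halpern and L. C. Rêgo. Reasoning about knowledge of unawareness. *Games and Economic Behavior* 67, 2009.

[10] J. Y. Halpern and M. Y. Vardi. The complexity of reasoning about knowledge and time. I. Lower bounds. *Journal of Computer and System Sciences* 38, 1989.

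[11] Y. Kubono. On translating epistemic operators in a logic of awareness. arXiv:2602.18040, 2026.

[12] Y. Kubono and S. Tojo. A representation of explicit knowledge and epistemic indistinguishability in a logic of awareness. arXiv:2512.22477, 2025.

[13] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[14] A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. In *Proceedings of FOCS*, 1990.

[15] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[16] R. Statman. The typed λ-calculus is not elementary recursive. *Theoretical Computer Science* 9, 1979.

[17] A. Visser. Uniform interpolation and layered bisimulation. In *Gödel '96*, Lecture Notes in Logic 6, 1996.

[18] S. Vorobyov. The most nonelementary theory. *Information and Computation* 190, 2004.
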